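\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ritz}{Ritz}
\DeclareMathOperator{\real}{Re}

\title{2D Eigenvalue Problem: A Block Rayleigh Quotient Iteration with Local Cubic Convergence at Every Isolated 2D-Eigenvalue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The 2D Rayleigh quotient iteration of Lu, Su and Bai converges locally quadratically to nonsingular 2D-eigentriplets of a Hermitian pair $(A,C)$. We treat all isolated 2D-eigenvalues, singular or not. A modified Ritz procedure recovers both components of such a 2D-eigenvalue to second order from a subspace near the associated deflating subspace. It leads to a block iteration that uses one matrix factorization per step and converges locally at least cubically. The block size can be found from a sufficiently accurate triplet by one partial eigenvalue computation. When $C$ is nonsingular, a safeguarded version converges to some 2D-eigenvalue, with R-order at least three, from every feasible starting vector.
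\end{abstract}

\section{Introduction}

Let $A,C\in\mathbb C^{n\times n}$ be Hermitian, with $C$ indefinite. The 2D eigenvalue problem (2DEVP) asks for real $\mu,\lambda$ and $x\in\mathbb C^n$ with
\begin{equation}\label{2devp}
(A-\mu C)x=\lambda x,\qquad x^HCx=0,\qquad x^Hx=1 .
\end{equation}
Following \cite{I,II}, we speak of a \emph{2D-eigenvalue} $(\mu,\lambda)$, a \emph{2D-eigenvector} $x$ and a \emph{2D-eigentriplet} $(\mu,\lambda,x)$. A vector is \emph{feasible} if it satisfies the last two equations. A 2D-eigenvalue is \emph{isolated} if some neighborhood of it contains no other. Local extrema of the sorted eigenvalue curves of $A-\mu C$ are 2D-eigenvalues \cite{I}. This links \eqref{2devp} to the minmax of two Rayleigh quotients and to the distance to instability.

In \cite{II}, Lu, Su and Bai introduced the 2D Rayleigh quotient iteration (2DRQI). It rests on an approximation theorem \cite[Theorem~2.1]{II}. Let $V$ be an $n\times2$ orthonormal matrix such that $V^HCV$ is diagonal and
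\begin{equation}\label{hyp}
\det(V^HCV)\le-\gamma<0,\qquad |(V^HAV)_{12}|\ge\gamma .
\end{equation}
If $(\mu_*,\lambda_*,x_*)$ is a 2D-eigentriplet and $\epsilon=\dist(x_*,\Span\{V\})<1$, then the pair $(V^HAV,V^HCV)$ has a 2D-eigentriplet $(\nu,\theta,z)$ with
\begin{equation}\label{old}
|\nu-\mu_*|=O(\epsilon),\qquad|\theta-\lambda_*|=O(\epsilon^2),\qquad\|Vz-x_*\|=O(\epsilon).
\end{equation}
The triplet $(\nu,\theta,Vz)$ is a \emph{2D Ritz triplet}. In \cite{III}, the same authors proved that the 2DRQI is locally quadratically convergent at \emph{nonsingular} 2D-eigentriplets; see also \cite{LSB}. Nonsingularity allows just two configurations: one eigencurve with nonzero curvature, or two eigencurves crossing with slopes of opposite signs. It excludes flat extrema, inflection points, tangencies and triple crossings. It also excludes every 2D-eigenvalue of a pair whose eigenvalues are doubled by a symmetry. How to revise the iteration to regain second-order convergence at general singular 2D-eigenvalues is left open in \cite[Section~2.3]{III}.

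Other fast local methods also assume nondegeneracy. Plestenjak \cite{P} proves quadratic convergence of a Gauss--Newton method in the generic case. Subspace methods optimize an extreme eigenvalue by solving an eigenvalue problem in each step. They have order $1+\sqrt2$ at a smooth nondegenerate optimizer \cite{KLV}, and order two at a crossing with nonzero slopes \cite{KM}.

In this paper, we assume only that the 2D-eigenvalue is isolated, which always holds when $C$ is nonsingular. Our contributions are the following.
\begin{enumerate}
\item From any subspace at a small distance $\Delta$ from the deflating subspace of the 2D-eigenvalue, and an $O(\Delta)$ estimate of $\lambda_*$, we recover both $\mu_*$ and $\lambda_*$ with error $O(\Delta^2)$ (Theorem~\ref{thm:ritz}). Ordinary 2D Ritz values cannot do this, since there may be none nearby.
\item A block 2DRQI converges locally with order at least three, using one factorization per step (Theorem~\ref{thm:main}). This answers the question of \cite{III} for all isolated 2D-eigenvalues. More solves with the same factorization give any odd order. The block size need not be known in advance (Proposition~\ref{prop:start}).
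\item For a class of 2D-eigenvalues that includes all nonsingular ones, local residual minimization attains the rates \eqref{old} on subspaces of any dimension, without \eqref{hyp} (Corollary~\ref{cor:any}). The vector error is then measured to the set of 2D-eigenvectors.
\item For nonsingular $C$, a safeguarded iteration converges R-cubically to some 2D-eigenvalue from every feasible vector (Theorem~\ref{thm:global}).
\end{enumerate}

Several ingredients are borrowed. The view of $\mu_*$ as a multiple eigenvalue of a pencil appears in \cite[Lemma~2.3]{P}. The smooth dependence of the mean of an eigenvalue cluster on a perturbation is classical \cite[Chapter~II]{Kato}, and our use of it resembles the midpoint rule of Boyd and Balakrishnan \cite{BB}. Choosing a vector by residual minimization is Jia's refinement \cite{Jia}. Our correction step is a block form of residual inverse iteration \cite{Neu}, related to the Grassmann Rayleigh quotient iteration \cite{AMSV}. Detecting structure with a fractional power of a residual follows \cite{FFK}.

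Section~\ref{sec:rq} introduces the modified Ritz procedure and proves its approximation property. Section~\ref{sec:rqi} derives and analyzes the iteration. Section~\ref{sec:err} bounds errors by residuals, and Section~\ref{sec:app} applies the results to global convergence. Section~\ref{sec:ex} has two examples, and Section~\ref{sec:end} concludes.

\section{2D Rayleigh quotient at an isolated 2D-eigenvalue}\label{sec:rq}

In this section, we attach a deflating subspace to an isolated 2D-eigenvalue, and then show how to extract an approximate triplet from a nearby subspace.

Fix a 2D-eigenvalue $(\mu_*,\lambda_*)$. Let $\mathcal X_*$ be the set of its 2D-eigenvectors and let $H=A-\mu_*C-\lambda_*I$. Norms are 2-norms. The constants in $O(\cdot)$, and the thresholds meant by ``small'', depend only on $A,C,\mu_*,\lambda_*$ and, from Section~\ref{sec:rqi} on, a fixed integer $s$. Our constructions commute with shifts of $(\mu,\lambda)$. \emph{In the proofs of Sections~\ref{sec:rq}--\ref{sec:err} we therefore take $\mu_*=\lambda_*=0$ and $A=H$.}

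\subsection{The deflating subspace}

By Rellich's theorem \cite[Section~II.6]{Kato}, $A-\mu C$ has eigenvalues $\lambda_i(\mu)$ and orthonormal eigenvectors $x_i(\mu)$ that are analytic in $\mu\in\mathbb R$. Differentiating the eigenvalue equation gives
\begin{equation}\label{diff}
x_i^HCx_j=-\lambda_i'\,\delta_{ij}+(\lambda_i-\lambda_j)\,x_i^Hx_j' .
\end{equation}
Let $\lambda_1,\dots,\lambda_g$ be the curves through $(\mu_*,\lambda_*)$, and let $d_i\le\infty$ be the order of the zero of $\lambda_i-\lambda_*$ at $\mu_*$. We call
\[
p=d_1+\dots+d_g
\]
the \emph{algebraic multiplicity} of the 2D-eigenvalue. It is the order of $\mu_*$ as a zero of $\det(A-\mu C-\lambda_*I)$. If $p<\infty$, then $p\le n$, and for $\mu$ near $\mu_*$,
\begin{equation}\label{euler}
(\mu-\mu_*)\lambda_i'(\mu)=b_i(\mu)\,(\lambda_i(\mu)-\lambda_*),\qquad \tfrac12\le b_i(\mu)\le p+1,\qquad i\le g,
\end{equation}
because $b_i(\mu)\to d_i$ as $\mu\to\mu_*$. The two nonsingular configurations of \cite[Theorems~2.2 and~2.3]{III} are exactly those with $p=2$.

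\begin{lemma}\label{lem:split}
The 2D-eigenvalue is isolated if and only if $p<\infty$. In that case there is a nonsingular $Q=[W,Z]$, with $W\in\mathbb C^{n\times p}$, such that
\[
Q^HHQ=\diag(H_1,H_2),\qquad Q^HCQ=\diag(C_1,C_2),
\]
where $C_1$ and $H_2$ are nonsingular and $T=C_1^{-1}H_1$ satisfies $T^p=0$.
\end{lemma}

\begin{proof}
If $p=\infty$, some $\lambda_i$ vanishes identically. By \eqref{diff}, every $(\mu,0)$ is then a 2D-eigenvalue.

Let $p<\infty$, and let $(\mu,\lambda)\ne(0,0)$ be a point of an eigencurve near the origin. Then $\mu\ne0$ and $\lambda\neq0$. By \eqref{euler}, all curves through this point have slopes with the sign of $\lambda/\mu$. By \eqref{diff}, $C$ is definite on the eigenspace, so the point is not a 2D-eigenvalue.

Next choose a real $t\ne0$ such that $P=H-tC$ is nonsingular, and put $S=P^{-1}H$. Let $W$ and $Z$ be bases of the kernel and the range of $S^n$. Then $Q^{-1}SQ=\diag(S_1,S_2)$, with $S_1$ nilpotent and $S_2$ nonsingular. Since $S^HP=PS$, we have $Z^HPW=0$, so $Q^HPQ=\diag(P_1,P_2)$ with nonsingular blocks. From $H=PS$ and $C=P(S-I)/t$ we obtain
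\[
H_j=P_jS_j,\qquad C_j=P_j(S_j-I)/t,\qquad T=t(S_1-I)^{-1}S_1 .
\]
Thus $C_1$ and $H_2$ are nonsingular and $T$ is nilpotent. Finally, $\det(H-\mu C)$ is a nonzero multiple of $\det(T-\mu I)\det(H_2-\mu C_2)$, so $W$ has $p$ columns.
\end{proof}

In particular, all 2D-eigenvalues are isolated when $C$ is nonsingular. From now on $(\mu_*,\lambda_*)$ is isolated. The space $\mathcal W=\Span\{W\}$ is the deflating subspace of the pencil $(A-\lambda_*I)-\mu C$ for the eigenvalue $\mu_*$, and $\ker H=W\ker T$. When $p=n$, the second blocks are empty.

For a $p$-dimensional subspace $\mathcal V$, let $\Delta(\mathcal V)$ be the sine of the largest canonical angle between $\mathcal V$ and $\mathcal W$. The subspaces with small $\Delta(\mathcal V)$ are those of the form
\begin{equation}\label{graph}
\mathcal V=\Span\{W+ZF\}
\end{equation}
with small $F$, and each of $\|F\|$ and $\Delta(\mathcal V)$ is at most a constant times the other. We call $F$ the \emph{coordinate} of $\mathcal V$.

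The next lemma converts residuals into eigenvector errors. Let $C_0$ be the compression of $C$ to $\ker H$. By \eqref{diff}, its eigenvalues are $-\lambda_i'(\mu_*)$, $i\le g$.

\begin{lemma}\label{lem:vec}
If $\|v\|=1$ and $\|Hv\|+|v^HCv|\le\sigma$, then $\dist(v,\mathcal X_*)=O(\sqrt\sigma)$. If $C_0$ is zero or nonsingular, then $\dist(v,\mathcal X_*)=O(\sigma)$.
\end{lemma}

\begin{proof}
We may assume that $\sigma$ is small. The orthogonal projection $u$ of $v$ on $\ker H$ satisfies $u=v+O(\sigma)$. Split $u=u_++u_-+u_0$ according to the signs of the eigenvalues of $C_0$. Put $a=u_+^HCu_+$ and $b=-u_-^HCu_-$, so that $a-b=O(\sigma)$.

If $a=b$, as happens when $C_0=0$, then $u/\|u\|\in\mathcal X_*$. Otherwise assume by symmetry that $a>b$. Replacing $u_+$ by $\sqrt{b/a}\,u_+$ makes $u^HCu$ zero and moves $u$ by $O(\sqrt a-\sqrt b)=O(\sqrt\sigma)$. If $C_0$ is nonsingular, $a$ is bounded away from zero and the move is $O(\sigma)$. Normalizing gives the required element of $\mathcal X_*$.
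\end{proof}

\subsection{Centered 2D Ritz triplets}

Projection splits the $p$-fold eigenvalue $\mu_*$ into a cluster whose members may be very sensitive. We use only its mean. For $Y\in\mathbb C^{n\times p}$ with $Y^HCY$ nonsingular and for real $\theta$, put
\[
N(Y,\theta)=(Y^HCY)^{-1}Y^H(A-\theta I)Y,\qquad \bar\mu(Y,\theta)=\frac1p\tr N(Y,\theta).
\]
The number $\bar\mu(Y,\theta)$ is real and depends on $Y$ only through its span.

\begin{definition}\label{def:ritz}
Given $Y$ and a real level $\theta_0$, let $x$ minimize
\begin{equation}\label{refine}
\big\|\big(A-\bar\mu(Y,\theta_0)\,C-\theta_0I\big)v\big\|
\end{equation}
over the feasible vectors $v\in\Span\{Y\}$. Put $\theta=x^HAx$ and $\nu=\bar\mu(Y,\theta)$. We call $(\nu,\theta,x)$ a \emph{centered 2D Ritz triplet} and denote it by $\Ritz(Y,\theta_0)$.
\end{definition}

Any minimizer may be taken. In an orthonormal basis, minimizing the square of \eqref{refine} means finding the minimum 2D-eigenvalue of a $p\times p$ pair. This reduces to maximizing a concave function of one variable \cite{I}.

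The following theorem replaces \eqref{old} at an arbitrary isolated 2D-eigenvalue.

\begin{theorem}\label{thm:ritz}
Let $(\mu_*,\lambda_*)$ be an isolated 2D-eigenvalue of algebraic multiplicity $p$, let $x_*\in\mathcal X_*$, and let $Y\in\mathbb C^{n\times p}$ have full rank. Put
\[
\Delta=\Delta(\Span\{Y\}),\qquad\epsilon=\dist(x_*,\Span\{Y\})\le\Delta,\qquad\sigma=\epsilon+\Delta^2+|\theta_0-\lambda_*| .
\]
If $\Delta+|\theta_0-\lambda_*|$ is small, then $(\nu,\theta,x)=\Ritz(Y,\theta_0)$ exists and
\[
|\nu-\mu_*|=O(\Delta^2+\sigma^2),\qquad|\theta-\lambda_*|=O(\sigma^2),\qquad\|(A-\nu C-\theta I)x\|=O(\sigma).
\]
Moreover, $\dist(x,\mathcal X_*)$ is $O(\sqrt\sigma)$, and it is $O(\sigma)$ if $C_0$ is zero or nonsingular.
\end{theorem}

\begin{proof}
Take $Y=W+ZF$ as in \eqref{graph}. Then $Y^HCY=C_1+F^HC_2F$ is nonsingular and $Y^HHY=H_1+F^HH_2F$. Since $\tr T=0$, for every real $t$ we have
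\begin{equation}\label{mean}
N(Y,t)=T+O(\|F\|^2+|t|),\qquad\bar\mu(Y,t)=O(\Delta^2+|t|).
\end{equation}

We next construct a feasible vector near $x_*$. Write $x_*=Wu$ and put $w=YC_1^{-1}u/\|u\|^2$. Then $w=O(1)$ and $x_*^HCw=1$. Let $y$ be the orthogonal projection of $x_*$ on $\Span\{Y\}$. For real $t$,
\[
(y+tw)^HC(y+tw)=O(\epsilon)+2t\,(1+O(\epsilon))+t^2w^HCw .
\]
This polynomial has a real root $t=O(\epsilon)$. Normalizing $y+tw$ gives a feasible vector $x_*+O(\epsilon)$ in $\Span\{Y\}$. By \eqref{mean}, the value of \eqref{refine} at this vector is $O(\sigma)$.

A minimizer $x$ therefore exists by compactness, and it satisfies $Hx=O(\sigma)$. With $H^\dagger$ the pseudoinverse,
\[
\theta=x^HHx=(Hx)^HH^\dagger(Hx)=O(\sigma^2).
\]
Now \eqref{mean} gives the bound on $\nu$, and the residual bound follows. Lemma~\ref{lem:vec} gives the last assertion.
\end{proof}

If $|\theta_0-\lambda_*|=O(\Delta)$, both components are thus accurate to $O(\Delta^2)$. The theorem also shows that $\theta$ can be accurate to $O(\Delta^4)$, namely when $\epsilon$ and the error of the level are $O(\Delta^2)$. The iteration of the next section is built on this observation.

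\section{Block 2D Rayleigh quotient iteration}\label{sec:rqi}

Let $(\mu_k,\lambda_k)$ approximate $(\mu_*,\lambda_*)$, and let the span of the $n\times p$ orthonormal matrix $V_k$ approximate $\mathcal W$. The 2DRQI borders $A-\mu_kC-\lambda_kI$ with the two columns $Cx_k$ and $x_k$, and the bordered matrix becomes singular at the solution when $p>2$. We use instead
\begin{equation}\label{K}
K_k=\begin{bmatrix}A-\mu_kC-\lambda_kI&-CV_k\\-V_k^HC&0\end{bmatrix}.
\end{equation}
A \emph{sweep} at level $\theta$ replaces an $n\times p$ matrix $Y$ by $\Phi_k(Y,\theta)=Y-D$, where
\begin{equation}\label{sweep}
K_k\begin{bmatrix}D\\G\end{bmatrix}=\begin{bmatrix}(A-\theta I)Y-CY\,N(Y,\theta)\\0\end{bmatrix}.
\end{equation}
A single sweep need not reduce the error. We shall see that its linear part is nilpotent, so that $p$ sweeps remove the leading error term.

\subsection{Algorithm outline}

Algorithm~\ref{alg} uses a first sweep to improve the level, and then $s$ passes of $p$ sweeps to improve the subspace.

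\begin{algorithm}[ht]
\caption{Block 2DRQI}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $(A,C)$, real $(\mu_0,\lambda_0)$, an $n\times p$ orthonormal $V_0$, an integer $s\ge1$.
\ENSURE Approximate 2D-eigentriplets $(\mu_k,\lambda_k,x_k)$, $k\ge1$.
\FOR{$k=0,1,2,\dots$}
\STATE factorize the matrix $K_k$ in \eqref{K};
\STATE\label{l:first} set $Y=\Phi_k(V_k,\lambda_k)$ and $(\nu,\theta,x)=\Ritz(Y,\lambda_k)$;
\FOR{$j=1,\dots,s$}
\STATE repeat $p$ times: $Y\leftarrow\Phi_k(Y,\theta)$;
\STATE $(\nu,\theta,x)\leftarrow\Ritz(Y,\theta)$;
\ENDFOR
\STATE set $V_{k+1}=\mathrm{orth}(Y)$ and $(\mu_{k+1},\lambda_{k+1},x_{k+1})=(\nu,\theta,x)$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

We add three comments.
\begin{enumerate}
\item A step needs one factorization of order $n+p$ and $sp+1$ solves with $p$ right-hand sides each. This is more than the two right-hand sides of the 2DRQI. All eigenvalue computations are of order $p$.
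\item The basic method is $s=1$. The iterates $\mu_k,\lambda_k$ are real and $x_k$ is exactly feasible.
\item Section~\ref{sec:start} shows how to obtain $p$ and $V_0$ from a single approximate triplet.
\end{enumerate}

\subsection{Convergence analysis}

We measure the error of the $k$th iterate by
\[
E_k=\max\Big\{\Delta(\Span\{V_k\}),\ \big(|\mu_k-\mu_*|+|\lambda_k-\lambda_*|\big)^{1/2}\Big\}.
\]
The following lemma describes one sweep. Put $L=H_2^{-1}C_2$.

\begin{lemma}\label{lem:sweep}
Let $E=E_k$ be small. Suppose that $\Span\{Y\}$ has coordinate $F=O(E)$ and that $|\theta-\lambda_*|=O(E^2)$. Then $K_k$ is nonsingular, $\Phi_k(Y,\theta)$ has rank $p$, and its span has coordinate
\begin{equation}\label{lin}
F^+=LFT+O\big(E^2\|F\|+|\theta-\lambda_*|\big).
\end{equation}
\end{lemma}

\begin{proof}
A change of basis in $V_k$ leaves $D$ unchanged, and $\Phi_k(YB,\theta)=\Phi_k(Y,\theta)B$ for nonsingular $B$. We may therefore take $V_k=W+ZF_0$, with $F_0=O(E)$, and $Y=W+ZF$.

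Write $D=WD_1+ZD_2$ and multiply the first block row of \eqref{sweep} by $Q^H$. By \eqref{mean} and $|\mu_k|+|\lambda_k|\le E^2$, the system becomes
\begin{align}
H_1D_1-C_1G+O(E^2\|D\|)&=O(\|F\|^2+|\theta|),\label{s1}\\
H_2D_2-C_2F_0G+O(E^2\|D\|)&=H_2F-C_2FT+O(\|F\|^3+|\theta|),\label{s2}\\
C_1D_1+F_0^HC_2D_2&=0.\label{s3}
\end{align}
At $E=0$ the coefficient matrix is nonsingular: \eqref{s3} determines $D_1$, then \eqref{s1} determines $G$, and \eqref{s2} determines $D_2$. For small $E$ it thus has a bounded inverse, and $D,G=O(\|F\|+|\theta|)$.

We now sharpen these bounds in turn. Equation \eqref{s3} gives $D_1=O(E\|F\|+E|\theta|)$. Equation \eqref{s1} then gives $G=O(E\|F\|+|\theta|)$. Substituting in \eqref{s2},
\[
F-D_2=LFT+O(E^2\|F\|+|\theta|).
\]
Finally, $Y-D=W(I-D_1)+Z(F-D_2)$ with $D_1=O(E^2)$. This matrix has rank $p$, and $F^+=(F-D_2)(I-D_1)^{-1}$ satisfies \eqref{lin}.
\end{proof}

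We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $(\mu_*,\lambda_*)$ be an isolated 2D-eigenvalue of algebraic multiplicity $p$, and let $s\ge1$. There are constants $\alpha\ge1$ and $E_*>0$ with the following property. If $E_0\le E_*$, then Algorithm~\ref{alg} with block size $p$ is well defined, and for all $k\ge0$,
\[
E_{k+1}\le\alpha E_k^{2s+1}\le\tfrac12E_k
\]
and
\[
\|(A-\mu_{k+1}C-\lambda_{k+1}I)x_{k+1}\|+\dist(x_{k+1},\mathcal X_*)^2\le\alpha E_k^{2s+1}.
\]
In particular, the convergence is at least cubic for $s=1$.
\end{theorem}

\begin{proof}
Let $E=E_k$ be small, and let $F_0$ be the coordinate of $\Span\{V_k\}$. By Lemma~\ref{lem:sweep}, the sweep in line~\ref{l:first} produces the coordinate
\[
F_1=LF_0T+O(E^2)=O(E).
\]
Take $x_*=Wu\in\mathcal X_*$. Since $Tu=0$, we have $(W+ZF_1)u=x_*+O(E^2)$. Hence Theorem~\ref{thm:ritz} applies with $\epsilon=O(E^2)$ and $\sigma=O(E^2)$, and the new level is $\theta=O(E^4)$.

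We claim that at the beginning of pass $j$, the current coordinate and level satisfy
\begin{equation}\label{ind}
F=O(E^{2j-1}),\qquad\theta=O(E^{2j+1}).
\end{equation}
This has just been shown for $j=1$. Assume \eqref{ind}. By Lemma~\ref{lem:sweep}, each sweep of the pass maps $F$ to $LFT+O(E^{2j+1})$, and so keeps the coordinate of size $O(E^{2j-1})$. Since $T^p=0$, the coordinate after $p$ sweeps is
\[
L^pFT^p+O(E^{2j+1})=O(E^{2j+1}).
\]
Theorem~\ref{thm:ritz} now applies with $\sigma=O(E^{2j+1})$ and gives $|\nu|+|\theta|=O(E^{4j+2})$. As $4j+2\ge2j+3$, this proves \eqref{ind} for $j+1$.

For $j=s$, these estimates give $E_{k+1}=O(E^{2s+1})$. Theorem~\ref{thm:ritz} gives the stated bounds on the residual and on $x_{k+1}$. It remains to choose $E_*$ small, with $\alpha E_*^{2s}\le\frac12$, and to use induction on $k$.
\end{proof}

\section{Error analysis of approximate 2D-eigentriplets}\label{sec:err}

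In this section, we bound the error of an approximate triplet $(\nu,\theta,v)$, with $\nu,\theta$ real and $\|v\|=1$, by its residual
\[
\rho(\nu,\theta,v)=\|(A-\nu C-\theta I)v\|+|v^HCv| .
\]
This complements \cite[Theorem~4.2]{II}, which estimates the backward error from the same kind of data. We then use the bound to initialize Algorithm~\ref{alg}.

\subsection{Residual bounds}

Let $d=\max_{i\le g}d_i$. Put $\ell=d-1$ if $g=1$, and $\ell=d$ otherwise. When $g=1$ we have $d\ge2$ by \eqref{diff}, so always $1\le\ell\le p$.

\begin{theorem}\label{thm:res}
An isolated 2D-eigenvalue $(\mu_*,\lambda_*)$ has a compact neighborhood $\Omega$ such that, for all $(\nu,\theta)\in\Omega$ and all unit vectors $v$, with $\rho=\rho(\nu,\theta,v)$,
\[
|\theta-\lambda_*|=O(\rho),\qquad|\nu-\mu_*|=O(\rho^{1/\ell}).
\]
\end{theorem}

\begin{proof}
Choose $\Omega$ so that \eqref{euler} holds and so that, for some $c>0$,
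\[
|\lambda_i(\nu)|\ge c|\nu|^{d},\quad|\lambda_i'(\nu)|\ge c|\nu|^{d-1}\quad(i\le g),\qquad|\lambda_i(\nu)-\theta|\ge c\quad(i>g).
\]
Since $\Omega$ is bounded, we may assume that $\rho$ is small. Expand $v=\sum_i\xi_ix_i(\nu)$, and evaluate all curves at $\nu$. Then $|\xi_i||\lambda_i-\theta|\le\rho$ for all $i$. Consequently $\xi_i=O(\rho)$ for $i>g$, and $\sum_{i\le g}|\xi_i|^2\ge\frac12$. Also $|\xi_i\xi_j||\lambda_i-\lambda_j|\le2\rho$ for all $i,j$.

Inserting \eqref{diff} in $v^HCv=O(\rho)$ now gives
\begin{equation}\label{slopes}
\sum_{i\le g}|\xi_i|^2\lambda_i'=O(\rho).
\end{equation}
By \eqref{euler},
\[
\theta\sum_{i\le g}b_i|\xi_i|^2=\nu\sum_{i\le g}|\xi_i|^2\lambda_i'+\sum_{i\le g}b_i|\xi_i|^2(\theta-\lambda_i)=O(\rho).
\]
The sum on the left is at least $\frac14$, so $\theta=O(\rho)$.

Some $i\le g$ has $|\xi_i|^2\ge1/(2g)$. For this index $\lambda_i=\theta+O(\rho)=O(\rho)$, and hence $|\nu|^d=O(\rho)$. If $g=1$, then \eqref{slopes} gives $|\nu|^{d-1}=O(\rho)$.
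\end{proof}

The case $\ell=1$ covers every nonsingular 2D-eigenvalue, and every 2D-eigenvalue at which any number of curves cross with nonzero slopes. In this case the hypotheses \eqref{hyp} and the restriction to two dimensions can both be dropped.

\begin{corollary}\label{cor:any}
Suppose that $\ell=1$. Let $\mathcal V$ be any nonzero subspace, let $x_*\in\mathcal X_*$ and put $\epsilon=\dist(x_*,\mathcal V)$. Every minimizer of $\rho(\nu,\theta,v)$ over $(\nu,\theta)\in\Omega$ and unit $v\in\mathcal V$ satisfies
\[
|\nu-\mu_*|=O(\epsilon),\qquad|v^H(A-\nu C)v-\lambda_*|=O(\epsilon^2),\qquad\dist(v,\mathcal X_*)=O(\epsilon),
\]
with constants independent of $\mathcal V$.
\end{corollary}

\begin{proof}
The space $\mathcal V$ contains a unit vector within $\sqrt2\,\epsilon$ of $x_*$, so the minimum is $O(\epsilon)$. Theorem~\ref{thm:res} gives $\nu,\theta=O(\epsilon)$, and hence $Hv=O(\epsilon)$. Therefore
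\[
v^H(H-\nu C)v=(Hv)^HH^\dagger(Hv)-\nu\,v^HCv=O(\epsilon^2).
\]
Since $\ell=1$, either $g=1$ and $C_0=0$, or $d=1$ and $C_0$ is nonsingular. Lemma~\ref{lem:vec} gives the last bound.
\end{proof}

\subsection{Choice of the block size and the initial subspace}\label{sec:start}

Let $(\nu,\theta,v)$ have residual $\rho>0$. Collect the complex eigenvalues of the pencil $(A-\theta I)-\mu C$ in the disc
\begin{equation}\label{disc}
|\mu-\nu|\le\rho^{1/(n+1)} .
\end{equation}
Let $V_0$ be an orthonormal basis of their deflating subspace. Use its number of columns as the block size, and put $\lambda_0=\theta$ and $\mu_0=\bar\mu(V_0,\theta)$. We call this the \emph{starting procedure}. It requires one partial eigenvalue computation and no knowledge of $p$.

\begin{proposition}\label{prop:start}
Let $(\mu_*,\lambda_*)$ be isolated. If $(\nu,\theta)\in\Omega$ and $\rho>0$ is small, then $V_0$ has exactly $p$ columns and $E_0=O(\sqrt\rho)$.
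\end{proposition}

\begin{proof}
By Theorem~\ref{thm:res}, $\theta=O(\rho)$ and $\nu=O(\rho^{1/n})$. Write $\det(H-\mu C)=\mu^ph(\mu)$, and fix $r_0>0$ such that $h$ has no zero in $|\mu|\le r_0$. On this disc,
\[
\det(H-\mu C-\theta I)=\mu^ph(\mu)+O(\rho).
\]
By Rouch\'e's theorem there are exactly $p$ zeros in it, and the same identity shows that each is $O(\rho^{1/p})$. For small $\rho$, the disc \eqref{disc} contains these zeros and lies in $|\mu|<r_0$. Thus $V_0$ has $p$ columns and spans the range of the spectral projector
\[
\frac1{2\pi\mathrm i}\oint_{|\mu|=r_0}(\mu C+\theta I-H)^{-1}C\,d\mu .
\]
This projector is analytic in $\theta$ and has range $\mathcal W$ at $\theta=0$. Hence $\Delta(\Span\{V_0\})=O(\rho)$, and \eqref{mean} gives $\mu_0=O(\rho)$.
\end{proof}

Theorem~\ref{thm:main} therefore applies from any inexact triplet sufficiently close to a 2D-eigentriplet whose 2D-eigenvalue is isolated. These are the same initial data as for the 2DRQI. The proof allows $n$ in \eqref{disc} to be replaced by any known upper bound on $p$.

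\section{Application to global convergence}\label{sec:app}

Since the local theory now covers all isolated 2D-eigenvalues, it can be combined with a descent method without any assumption on the limit. Throughout this section $C$ is nonsingular. This holds, for instance, for the pairs arising from the distance to instability \cite[Section~5.2]{II}.

For a feasible vector $y$, put
\[
\theta(y)=y^HAy,\qquad\nu(y)=\frac{\real(y^HCAy)}{\|Cy\|^2},\qquad r(y)=\big(A-\nu(y)C-\theta(y)I\big)y .
\]
Given a feasible $y_0$, the \emph{safeguarded iteration} performs the following steps for $i=0,1,\dots$.
\begin{enumerate}
\item Put $\rho_i=\|r(y_i)\|$. Stop if $\rho_i=0$.
\item If $\rho_i<1$, apply the starting procedure to $(\nu(y_i),\theta(y_i),y_i)$ and run Algorithm~\ref{alg} with $s=1$. Abandon this run as soon as an operation is undefined, or some $k\ge1$ violates
\begin{equation}\label{test}
\|(A-\mu_kC-\lambda_kI)x_k\|+|\mu_k-\mu_{k-1}|+|\lambda_k-\lambda_{k-1}|\le\rho_i^{\,3^{k-2}} .
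\end{equation}
\item Let $y_{i+1}$ minimize $\theta(y)$ over the feasible vectors in $\Span\{y_i,Cy_i,Ay_i\}$.
\end{enumerate}
We say that a sequence converges \emph{R-cubically} if its error is at most $c\,q^{3^k}$ for some $c>0$ and $0<q<1$.

\begin{theorem}\label{thm:global}
Let $C$ be nonsingular and indefinite. For every feasible $y_0$, the safeguarded iteration either stops at a 2D-eigentriplet or, after finitely many steps, enters a run that is never abandoned. In that run $(\mu_k,\lambda_k)$ converges R-cubically to a 2D-eigenvalue, and the distance from $x_k$ to its set of 2D-eigenvectors tends to zero R-cubically.
\end{theorem}

\begin{proof}
Suppose that the iteration does not stop and that every run is abandoned. We first show that $\rho_i\to0$.

The feasible set is compact, and on it $\|Cy\|$ is bounded away from zero while $\nu$, $\theta$ and $r$ are continuous. Fix a feasible $y$, and write $r=r(y)$ and $M=A-\nu(y)C-\theta(y)I$. Then $y^Hr=0$ and $\real(y^HCr)=0$. For $z=y-tr+\beta Cy$ with real $t,\beta$,
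\[
z^HCz=t^2r^HCr+2\beta\big(\|Cy\|^2-t\real(r^HC^2y)\big)+\beta^2y^HC^3y .
\]
For small $t>0$ this vanishes at some $\beta=O(t^2\|r\|^2)$, uniformly in $y$. With this $\beta$, the vector $z/\|z\|$ is feasible, lies in $\Span\{y,Cy,Ay\}$, and satisfies
\[
\theta(z/\|z\|)-\theta(y)=\frac{z^HMz}{\|z\|^2}=\frac{-2t\|r\|^2+O(t^2\|r\|^2)}{1+O(t^2)} .
\]
Fixing a small $t$, we obtain $\theta(y_{i+1})\le\theta(y_i)-c\rho_i^2$ with $c>0$ independent of $i$. Since $\theta$ is bounded below, $\rho_i\to0$.

The 2D-eigenvalues are the points $(\nu(y),\theta(y))$ with $y$ feasible and $r(y)=0$. They form a compact set of isolated points, so there are finitely many. By compactness, for all large $i$ the point $(\nu(y_i),\theta(y_i))$ lies in the neighborhood $\Omega$ of one of them. For large $i$, Proposition~\ref{prop:start} then gives the correct block size and $\sqrt\alpha\,E_0\le\rho_i^{1/3}$. By Theorem~\ref{thm:main}, the run is well defined and
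\[
E_{k-1}\le(\sqrt\alpha\,E_0)^{3^{k-1}}\le\rho_i^{\,3^{k-2}},\qquad k\ge1 .
\]
The left side of \eqref{test} is $O(E_{k-1}^2)$, which is at most $E_{k-1}$ when $i$ is large. This run is never abandoned, a contradiction.

Finally, consider any run that is never abandoned. By \eqref{test}, $(\mu_k,\lambda_k)$ converges R-cubically to a limit, and the residuals tend to zero R-cubically. Any accumulation point of the feasible vectors $x_k$ is a 2D-eigenvector for this limit. Lemma~\ref{lem:vec} gives the assertion on $x_k$.
\end{proof}

The theorem does not say which 2D-eigenvalue is reached. In the optimization problems of \cite{II}, the limit still has to be validated.

\section{Examples}\label{sec:ex}

In this section, two examples show why the extraction and the iteration of \cite{II} were changed. Both use
\[
A=\begin{bmatrix}0&0&0&0\\0&0&1&0\\0&1&0&0\\0&0&0&1\end{bmatrix},\qquad
C=\begin{bmatrix}0&0&1&0\\0&1&0&0\\1&0&0&0\\0&0&0&1\end{bmatrix}.
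\]
Here $(0,0,e_1)$ is a 2D-eigentriplet and $\det(A-\mu C)=\mu^3(1-\mu)$. Thus $p=3$ and $\mathcal W=\Span\{e_1,e_2,e_3\}$.

\begin{example}
Ordinary 2D Ritz values can be absent near the target. Let $Y=[e_1+\tau e_4,\,e_2,\,e_3]$, so that $\epsilon\le\Delta\le|\tau|$. Then
\[
f(\nu,\theta):=\det\big(Y^H(A-\nu C-\theta I)Y\big)=a\,\big(\theta(\nu+\theta)-1\big)+\nu^2(\nu+\theta),
\]
where $a=\tau^2(1-\nu-\theta)-\theta$. As $(\tau,\nu,\theta)\to0$ we have $f_\theta\to1$. By \eqref{diff}, a 2D Ritz value near the origin must therefore satisfy $f=f_\nu=0$. The equation $f=0$ gives $a=O(\nu^2)$ and $\theta=O(\tau^2+\nu^2)$, and then
\[
f_\nu=\tau^2\big(1-\theta(\nu+\theta)\big)+a\theta+3\nu^2+2\nu\theta=(\tau^2+3\nu^2)(1+o(1)).
\]
So a fixed neighborhood of the origin contains no 2D Ritz value for any small $\tau\ne0$. By Theorem~\ref{thm:ritz}, the centered value has error $O(\tau^2)$ for every level $\theta_0=O(\tau)$.
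\end{example}

\begin{example}
A step of the 2DRQI can reduce the error by only a constant factor. Setting $\tau=0$ in $f$ shows that the eigencurve through the origin is $\lambda(\mu)=-\mu^3+O(\mu^4)$. Its real unit eigenvector has $x(0)=e_1$ and $x'(0)=e_2$. Start from $(\mu,\lambda(\mu),x(\mu))$ with small $\mu\neq0$, which has error $O(|\mu|)$.

With $M=A-\mu C-\lambda(\mu)I$, the 2DRQI projects on $\{v:Mv\in\Span\{Cx,x\}\}$. Since $Mx'=Cx+\lambda'x$, this space is $\Span\{x,x'\}$. We have $x^HCx=-\lambda'$ and $x'^HMx'=x^HCx'=-\lambda''/2$. In the basis $x,\ x'/\|x'\|$, the projections of $M$ and $C$ are therefore
\[
\begin{bmatrix}0&0\\0&3\mu\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}3\mu^2&3\mu\\3\mu&1\end{bmatrix},
\]
up to a factor $1+O(\mu)$ in each entry. They do not commute, so by the $2\times2$ formulas in \cite[Section~3]{II} the two 2D Ritz vectors are real up to phase. Feasibility makes them proportional to $(1,\zeta)$ with $\zeta=(-3\pm\sqrt6)\mu+O(\mu^2)$, and their Rayleigh quotients for $M$ are $O(\mu^3)$. The second row of the projected eigenvalue equation gives
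\[
\nu=\mu+\frac{3\mu\zeta}{3\mu+\zeta}+O(\mu^2)=\Big(4\mp\frac9{\sqrt6}\Big)\mu+O(\mu^2).
\]
The better value is about $0.326\,\mu$. Hence the 2DRQI satisfies no superlinear one-step error estimate at this triplet, whereas Theorem~\ref{thm:main} applies to Algorithm~\ref{alg}.
\end{example}

\section{Concluding remarks}\label{sec:end}

We extended the Ritz approximation and the Rayleigh quotient iteration for the 2DEVP to all isolated 2D-eigenvalues. The resulting block iteration converges locally at least cubically with one factorization per step, and for nonsingular $C$ it can be safeguarded to converge from every feasible vector. Non-isolated 2D-eigenvalues, which by Lemma~\ref{lem:split} lie on a constant eigencurve, are not covered. The analysis assumes exact arithmetic, and we report no numerical experiments. The radius in \eqref{disc} is chosen for the proof and is conservative for large $n$, so a practical rule for the block size remains to be developed.

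\end{document}
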